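# One-pass least squares learning of MAXVAR canonical vectors from nonstationary data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum variance (MAXVAR) generalization of canonical correlation analysis (CCA) is known to be equivalent to a set of coupled least squares (LS) regressions on the complete data. We extend this equivalence, in approximate form, to a causal one-pass rule and to arbitrary data sequences fixed in advance. The rule works on windows, uses complex canonical vectors and a random complex step, and stores no cross-correlation matrix. Over $K$ windows, its expected average a priori cost per component exceeds the batch MAXVAR cost by at most $O(\sqrt{\log m/K}+\nu)$. Here $m$ is the total dimension, and the index $\nu$ vanishes when the within-set covariances are the same in all windows, whatever the cross-correlations do. Neither term can be removed.

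With a ridge $\delta>0$ and average power at most $P$, the rule tracks the MAXVAR solution of the current window with mean excess cost $O(\varepsilon)$ per component, for all but $\tilde O((1+m\log(1+P/\delta))/\varepsilon)$ dyadic window lengths. For two data sets of equal dimension, one component and $P\ge\delta$, this worst-case count is optimal up to a logarithmic factor. As a by-product, we obtain expected regret $O(\sqrt{K\log m})$ for on-line principal component analysis with linear memory against an oblivious adversary.

*Keywords:* Canonical correlation analysis (CCA); Least squares; Adaptive algorithms; Individual sequences; Principal component analysis (PCA)

## 1. Introduction

Canonical correlation analysis (CCA) extracts the linear features that different descriptions of a phenomenon have in common. It goes back to Hotelling (1936) for two data sets, and Kettenring (1971) studied several extensions to more than two, among them the maximum variance (MAXVAR) criterion. Vía, Santamaría, and Pérez (2007) proved that MAXVAR is equivalent to a set of coupled least squares (LS) regressions. From this they derived a recursive algorithm (CCA–RLS) that never forms the cross-correlation matrices.

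Their equivalence theorem needs no statistical model, but its regressions use the complete data. For the adaptive algorithm they assume stationary inputs and study an averaged differential equation. Later analyses give almost sure convergence or rates for independent, identically distributed (i.i.d.) samples (Arora, Marinov, Mianjy, & Srebro, 2017; Bhatia, Pacchiano, Flammarion, Bartlett, & Jordan, 2018; Gao, Garber, Srebro, Wang, & Wang, 2019; Li & Jordan, 2021; Monnez, 2008). Methods for nonstationary CCA have also been proposed (Prasadan, 2025; Yger, Berar, Gasso, & Rakotomamonjy, 2012), but we know of no guarantee for arbitrary sequences. For principal component analysis (PCA), such a guarantee with linear memory was recently found by Buzaglo, Garber, Hazan, and Shamir (2026). In CCA there is a further difficulty: the cost is a ratio whose denominator is unknown and varies with time.

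In this paper we carry the LS–MAXVAR equivalence over to one-pass learning without a statistical model. The data are fixed before the algorithm draws its random numbers, and the guarantees concern expected, time-averaged costs. We prove the following.

- A causal LS rule attains the batch MAXVAR cost up to a learning term and a term that vanishes when the within-set covariances are constant (Theorem 2). The bound involves no eigenvalue gap or condition number.
- With a positive ridge, the rule nearly attains the MAXVAR cost of each *current window*, on average, except for a number of dyadic window lengths that is bounded independently of the length of the sequence (Theorem 3).
- For two data sets of equal dimension, one component and power at least equal to the ridge, no causal rule improves the worst-case value of that number by more than a logarithmic factor (Theorem 4).

Two ideas come from earlier work. Treating the step of Oja's (1982) rule as a complex variable, with a determinant as potential, is the method of analysis of Buzaglo et al. (2026). A related averaging over a complex parameter appears in Sutter, Berta, and Tomamichel (2017). Unlike Buzaglo et al., we *run* the recursion with a complex step, which removes a logarithmic factor from their bound. Telescoping a regret bound over time scales is due to Qiao and Valiant (2021), following Drucker (2013). The second-order treatment of the varying normalization, and the proof that its log-determinant price is necessary, are specific to the present problem.

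Section 2 reviews the batch equivalence, and Section 3 describes the algorithm. Section 4 proves the one-pass equivalence, Section 5 derives tracking and convergence results, and Section 6 gives lower bounds. Sections 7 and 8 contain a comparison with other techniques and our conclusions.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $(\cdot)^{\mathrm H}$, $\mathrm j$ | Conjugate transpose, imaginary unit |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Spectral and Frobenius norms |
| $\preceq$ | Positive semidefinite order |
| $\mathrm{GS}(\cdot)$ | Gram–Schmidt orthonormalization of the columns, from left to right |
| $\lesssim$, $O(\cdot)$ | Bounds up to absolute constants |

## 2. Review of the MAXVAR and LS generalizations

### 2.1. Cost function of a window

At time $t$ we observe $\mathbf x_k(t)\in\mathbb C^{m_k}$ for $k=1,\dots,M$, where $M\ge2$. These vectors are stacked into $\mathbf x(t)\in\mathbb C^m$, with $m=\sum_km_k$. For a window $\mathcal I$ of consecutive samples and a ridge $\delta\ge0$, let

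$$\mathbf R_{\mathcal I}=\delta\mathbf I+\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbf x(t)\mathbf x^{\mathrm H}(t),\qquad \mathbf A_{\mathcal I}=\frac1M\mathbf R_{\mathcal I},$$

and let $\mathbf D_{\mathcal I}$ be the block-diagonal part of $\mathbf R_{\mathcal I}$. The Cauchy–Schwarz inequality gives $\mathbf 0\preceq\mathbf A_{\mathcal I}\preceq\mathbf D_{\mathcal I}$. We assume throughout that $\mathbf R_{\mathcal I}$ is nonsingular for the windows in use, which is automatic if $\delta>0$.

The LS cost of a full-rank matrix $\mathbf H\in\mathbb C^{m\times i}$ of stacked canonical vectors is

$$J_{\mathcal I}(\mathbf H)=i-\mathrm{Tr}\left[(\mathbf H^{\mathrm H}\mathbf D_{\mathcal I}\mathbf H)^{-1}\mathbf H^{\mathrm H}\mathbf A_{\mathcal I}\mathbf H\right]\in[0,i].\tag{1}$$

It depends only on the column space of $\mathbf H$. If $\delta=0$ and $\mathbf H^{\mathrm H}\mathbf D_{\mathcal I}\mathbf H=\mathbf I$, then

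$$J_{\mathcal I}(\mathbf H)=\frac1{2M|\mathcal I|}\sum_{k,l=1}^M\|\mathbf X_k\mathbf H_k-\mathbf X_l\mathbf H_l\|_F^2,$$

where $\mathbf X_k$ has rows $\mathbf x_k^{\mathrm H}(t)$ and $\mathbf H_k$ is the $k$-th block of $\mathbf H$. Up to a constant factor, this is the distance criterion of Vía et al. (2007), summed over $i$ solutions. A positive ridge amounts to appending $m$ artificial samples to the window.

### 2.2. The batch equivalence

Let $\beta^{(1)}\ge\dots\ge\beta^{(m)}$ be the eigenvalues of $\mathbf A_{\mathcal I}\mathbf h=\beta\mathbf D_{\mathcal I}\mathbf h$.

**Theorem 1** (Vía et al., 2007). *The successive MAXVAR and LS solutions coincide, up to the scaling of each block. They are given by the eigenvectors of this problem, and the $l$-th has MAXVAR cost $1-\beta^{(l)}$.*

By Ky Fan's principle, the total MAXVAR cost of the first $i$ solutions is therefore

$$J^*_{\mathcal I}=\sum_{l=1}^i(1-\beta^{(l)})=\min_{\mathbf H}J_{\mathcal I}(\mathbf H).\tag{2}$$

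The excess cost also controls the vectors. Let $\theta_1,\dots,\theta_i$ be the principal angles, in the inner product of $\mathbf D_{\mathcal I}$, between the range of $\mathbf H$ and the span of the first $i$ solutions. For $i<m$,

$$J_{\mathcal I}(\mathbf H)-J^*_{\mathcal I}\ge(\beta^{(i)}-\beta^{(i+1)})\sum_l\sin^2\theta_l.\tag{3}$$

To see this, let $c_l$ be the diagonal entries, in the eigenbasis, of the projector onto that range. The left side of (3) is $\sum_{l\le i}\beta^{(l)}(1-c_l)-\sum_{l>i}\beta^{(l)}c_l$, and $\sum_{l\le i}(1-c_l)=\sum_{l>i}c_l=\sum_l\sin^2\theta_l$.

## 3. Learning algorithm

An *epoch* consists of $K\ge2$ consecutive windows of $T$ samples. A subscript $b$ refers to window $b$, and a bar refers to the whole epoch, so that $\bar{\mathbf R}=K^{-1}\sum_b\mathbf R_b$. The algorithm chooses $\mathbf H_b$ before reading window $b$. Thus $J_b(\mathbf H_b)$ is an *a priori* cost.

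### 3.1. Main solution

Let $\mathbf D_b=\mathbf L_b\mathbf L_b^{\mathrm H}$ be the Cholesky factorization, which is computed separately for each data set. Put $\mathbf W_b=\mathbf L_{b-1}^{-\mathrm H}$. We keep a unit vector $\mathbf v_b$ and use the canonical vector $\mathbf h_b=\mathbf W_b\mathbf v_b$. As in CCA–RLS, the reference signal is the mean of the outputs, $z(t)=\mathbf x^{\mathrm H}(t)\mathbf h_b/M$. During the window we accumulate

$$\mathbf s_b=\frac\delta M\mathbf h_b+\frac1T\sum_t\mathbf x(t)z(t)=\mathbf A_b\mathbf h_b,\tag{4}$$

and then normalize $\mathbf v_b+\zeta\mathbf W_b^{\mathrm H}\mathbf s_b$. In the original coordinates the correction is $\zeta\mathbf D_{b-1}^{-1}\mathbf s_b$. It consists of $M$ regressions of the reference on the individual data sets, with Gram matrices taken from the preceding window.

The step is drawn once per epoch:

$$\zeta=\mu e^{\mathrm j\varphi},\qquad \varphi\text{ has density }\tfrac2\pi\cos^2\varphi\text{ on }(-\tfrac\pi2,\tfrac\pi2).\tag{5}$$

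### 3.2. Remaining solutions

To extract $p\le m$ solutions, we update $p$ columns and deflate by Gram–Schmidt. Write $\ell=2+\log m$.

**Algorithm 1** (one epoch).

1. Draw $\zeta$ from (5) with $\mu=\sqrt{\ell/K}$. Independently, draw an $m\times p$ standard complex Gaussian matrix $\mathbf Z$, and set $\mathbf V_2=\mathrm{GS}(\mathbf Z)$.
2. Output $\mathbf H_1=\mathbf V_2$, read window 1 and accumulate $\mathbf D_1$.
3. For $b=2,\dots,K$:
   - Output $\mathbf H_b=\mathbf W_b\mathbf V_b$.
   - Read window $b$, accumulating $\mathbf D_b$ and $\mathbf S_b=\mathbf A_b\mathbf H_b$ as in (4).
   - If $\mathbf D_b\preceq2\mathbf D_{b-1}$, set $\mathbf V_{b+1}=\mathrm{GS}(\mathbf V_b+\zeta\mathbf W_b^{\mathrm H}\mathbf S_b)$. Otherwise set $\mathbf V_{b+1}=\mathbf V_b$.

The storage is $O(\sum_km_k^2+pm)$. The amortized cost per sample has the same order when $T\ge\max\{p,m_1,\dots,m_M\}$.

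Define $\mathbf G_b=\mathbf W_b^{\mathrm H}\mathbf A_b\mathbf W_b$ if the test in step 3 succeeds, and $\mathbf G_b=\mathbf 0$ otherwise. Then

$$\mathbf V_{b+1}=\mathrm{GS}\big((\mathbf I+\zeta\mathbf G_b)\mathbf V_b\big).\tag{6}$$

The matrices $\mathbf G_b$ depend on the data alone and satisfy $\mathbf 0\preceq\mathbf G_b\preceq2\mathbf I$. Since $\operatorname{Re}\zeta>0$, each $\mathbf I+\zeta\mathbf G_b$ is invertible.

## 4. One-pass equivalence to CCA–MAXVAR

### 4.1. Statement

We measure the variation within an epoch by

$$\nu_D=\log\det\bar{\mathbf D}-\frac1K\sum_b\log\det\mathbf D_b,\qquad \nu_R=\log\det\bar{\mathbf R}-\frac1K\sum_b\log\det\mathbf R_b,$$

and set

$$\nu=\nu_D+\sqrt{\nu_D\min\{1,\nu_R\}}\le2(\nu_D+\nu_R).\tag{7}$$

These indices are nonnegative by concavity, and they are unchanged by block-diagonal congruences of the covariances.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Fix any data sequence for which $\mathbf R_1,\dots,\mathbf R_K$ are nonsingular. For every $i\le p$, the first $i$ columns $\mathbf H_b^{[i]}$ of the outputs of Algorithm 1 satisfy*

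$$E\left[\frac1K\sum_{b=1}^KJ_b(\mathbf H_b^{[i]})\right]\le\bar J^*+Ci\left(\sqrt{\frac\ell K}+\nu\right),\tag{8}$$

*where $\bar J^*$ is the cost (2) of the first $i$ MAXVAR solutions of the whole epoch.*

The setting of Theorem 1 corresponds to reading the same window repeatedly. Then $\nu=0$, and (8) says that the recursion approaches the common optimum (2). The same bound holds when the cross-correlations change arbitrarily, provided that $\mathbf D_b$ is constant. When all covariances fluctuate, the price $\nu$ is only of second order in their relative fluctuations. This last property is what makes the tracking bound of Section 5 nearly sharp.

### 4.2. Two lemmas

The first lemma concerns the recursion (6) and is proved in the Appendix.

**Lemma 1.** *Let $\mathbf G_1,\dots,\mathbf G_K\succeq\mathbf 0$ be fixed $m\times m$ matrices, and let $Q$ be the sum over $b$ of the squares of the $i$ largest eigenvalues of $\mathbf G_b$. For any $\mu>0$, draw $\zeta$ from (5). Run (6) from $\mathbf V_1=\mathrm{GS}(\mathbf Z)$, where $\mathbf Z$ is an independent $m\times i$ standard complex Gaussian matrix. For every fixed $m\times i$ matrix $\mathbf U$ with orthonormal columns,*

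$$E\sum_b\mathrm{Tr}(\mathbf V_b^{\mathrm H}\mathbf G_b\mathbf V_b)\ge\sum_b\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf G_b\mathbf U)-\frac{i(2+\log(m/i))}\mu-\mu Q.$$

**Lemma 2.** *Let $\mathbf D=\mathbf L\mathbf L^{\mathrm H}$ be the Cholesky factorization of a positive definite $m\times m$ matrix, and let $\sigma(\mathbf D)=\mathrm{Tr}\,\mathbf D-m-\log\det\mathbf D$. Then*

$$\|\mathbf L-\mathbf I\|\le\sqrt\sigma,\qquad\|\mathbf D-\mathbf I\|\le2\sqrt\sigma+\sigma\le1+2\sigma.$$

**Proof.** Using $\log x\le x-1$,

$$\sigma=\sum_{k>l}|L_{kl}|^2+\sum_l(L_{ll}^2-1-2\log L_{ll})\ge\|\mathbf L-\mathbf I\|_F^2.$$

The second bound follows by expanding $\mathbf L\mathbf L^{\mathrm H}$ around $\mathbf I$. □

### 4.3. Proof of Theorem 2

The first $i$ columns do not depend on the others, so we may take $p=i$. We may also assume $\mu\le1$, since otherwise (8) is trivial.

*Normalization.* Let $\bar{\mathbf L}$ be the Cholesky factor of $\bar{\mathbf D}$, and replace every $\mathbf R_b$ by $\bar{\mathbf L}^{-1}\mathbf R_b\bar{\mathbf L}^{-\mathrm H}$. Then $\mathbf L_b$ becomes $\bar{\mathbf L}^{-1}\mathbf L_b$ and $\mathbf W_b$ becomes $\bar{\mathbf L}^{\mathrm H}\mathbf W_b$. This leaves unchanged $\mathbf G_b$, $\mathbf V_b$, $\bar J^*$, $\nu$ and the costs for $b\ge2$. For the first window we will only use that its cost is at most $i$. Hence we may assume that $\bar{\mathbf D}=\mathbf I$, which gives $\mathbf 0\prec\bar{\mathbf A}\preceq\mathbf I$.

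Put

$$\boldsymbol\Delta_b=\mathbf D_b-\mathbf I,\qquad\mathbf E_b=\mathbf A_b-\bar{\mathbf A},\qquad\boldsymbol\Omega_b=\mathbf W_b-\mathbf I,$$

and note that $\sum_{b=1}^K\boldsymbol\Delta_b=\sum_{b=1}^K\mathbf E_b=\mathbf 0$. The numbers $\sigma_b=\sigma(\mathbf D_b)$ and $\tau_b=\sigma(\bar{\mathbf A}^{-1/2}\mathbf A_b\bar{\mathbf A}^{-1/2})$ have means $\nu_D$ and $\nu_R$. For $b\ge2$, set

$$s_b=\sqrt{\sigma_{b-1}}+\sqrt{\sigma_b},\qquad\eta_b=\min\{1,\sqrt{\tau_b}\}.$$

Call $b\ge2$ *regular* if $\sigma_{b-1},\sigma_b\le1/36$. At most $72K\nu_D$ indices $b\ge2$ are irregular. For a regular index, Lemma 2 puts the singular values of $\mathbf L_{b-1}$ and $\mathbf L_b$ in $[5/6,7/6]$. Therefore $\mathbf D_b\preceq\frac{49}{25}\mathbf D_{b-1}$, the update is performed, and

$$\|\boldsymbol\Omega_b\|+\|\boldsymbol\Delta_{b-1}\|+\|\boldsymbol\Delta_b\|\lesssim s_b\le\tfrac13,\qquad\|\mathbf E_b\|\le3\eta_b.\tag{9}$$

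For the last bound, use Lemma 2 and $\|\bar{\mathbf A}\|\le1$ if $\tau_b\le1$, and use $\mathbf 0\preceq\mathbf A_b,\bar{\mathbf A}\preceq2\mathbf I$ otherwise.

Let $\omega_b=s_b^2+s_b\eta_b$ for regular $b$, and $\omega_b=1+s_b^2$ for irregular $b$. We have $\sum_bs_b^2\le4K\nu_D$ and $\sum_b\eta_b^2\le K\min\{1,\nu_R\}$. By the Cauchy–Schwarz inequality,

$$\sum_{b=2}^K\omega_b\lesssim K\nu.\tag{10}$$

*The batch solution.* Let $\mathbf U$ contain $i$ leading orthonormal eigenvectors of $\bar{\mathbf A}$, with $\bar{\mathbf A}\mathbf U=\mathbf U\boldsymbol\Lambda$. Then $\mathbf 0\preceq\boldsymbol\Lambda\preceq\mathbf I$ and $\mathrm{Tr}\,\boldsymbol\Lambda=i-\bar J^*$. We claim that, for every $b\ge2$,

$$\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf G_b\mathbf U)\ge\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf A_b\mathbf U)-\mathrm{Tr}(\boldsymbol\Lambda\mathbf U^{\mathrm H}\boldsymbol\Delta_{b-1}\mathbf U)-O(i\omega_b).\tag{11}$$

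For regular $b$, expand $\mathbf G_b=(\mathbf I+\boldsymbol\Omega_b)^{\mathrm H}\mathbf A_b(\mathbf I+\boldsymbol\Omega_b)$ and discard the nonnegative quadratic term. The linear term contributes

$$\mathrm{Tr}\big(\boldsymbol\Lambda\mathbf U^{\mathrm H}(\boldsymbol\Omega_b+\boldsymbol\Omega_b^{\mathrm H})\mathbf U\big)+2\operatorname{Re}\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf E_b\boldsymbol\Omega_b\mathbf U).$$

The second summand is $O(is_b\eta_b)$ by (9). For the first, $\mathbf W_b\mathbf W_b^{\mathrm H}=\mathbf D_{b-1}^{-1}\succeq\mathbf I-\boldsymbol\Delta_{b-1}$ gives

$$\boldsymbol\Omega_b+\boldsymbol\Omega_b^{\mathrm H}\succeq-\boldsymbol\Delta_{b-1}-\boldsymbol\Omega_b\boldsymbol\Omega_b^{\mathrm H},$$

and (11) follows. For irregular $b$, the left side of (11) is nonnegative. Since $\mathbf A_b\preceq\mathbf D_b$ and $\boldsymbol\Delta_{b-1}\succeq-\mathbf I$, the first two terms on the right total at most $i(3+2\sigma_b)\lesssim i\omega_b$. This proves the claim.

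Now sum (11), using $\sum_{b=2}^K\mathbf A_b=K\bar{\mathbf A}-\mathbf A_1$ and $\sum_{b=2}^K\boldsymbol\Delta_{b-1}=-\boldsymbol\Delta_K$. The two boundary terms cost at most $i(3+2\sigma_1)$, and $\sigma_1\le K\nu_D$. By (10),

$$\sum_{b=2}^K\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf G_b\mathbf U)\ge K(i-\bar J^*)-O\big(i(1+K\nu)\big).\tag{12}$$

*The cost of the algorithm.* Define

$$\mathbf Y_b=\mathbf V_b^{\mathrm H}\mathbf G_b\mathbf V_b,\qquad\boldsymbol\Pi_b=\mathbf V_b\mathbf V_b^{\mathrm H},\qquad\boldsymbol\Gamma_b=\boldsymbol\Pi_b\bar{\mathbf A}\boldsymbol\Pi_b.$$

We claim that, for every $b\ge2$,

$$i-J_b(\mathbf H_b)\ge\mathrm{Tr}\,\mathbf Y_b-\mathrm{Tr}\big((\boldsymbol\Delta_b-\boldsymbol\Delta_{b-1})\boldsymbol\Gamma_b\big)-O(i\omega_b).\tag{13}$$

For regular $b$, put $\mathbf N_b=\mathbf H_b^{\mathrm H}\mathbf D_b\mathbf H_b$. Since $\mathbf N_b^{-1}\succeq2\mathbf I-\mathbf N_b$ and $\mathbf Y_b\succeq\mathbf 0$,

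$$i-J_b(\mathbf H_b)=\mathrm{Tr}(\mathbf N_b^{-1}\mathbf Y_b)\ge\mathrm{Tr}\,\mathbf Y_b-\mathrm{Tr}\big((\mathbf N_b-\mathbf I)\mathbf Y_b\big).$$

The identity $\mathbf W_b^{\mathrm H}\mathbf D_{b-1}\mathbf W_b=\mathbf I$ and (9) give, with errors measured in spectral norm,

$$\mathbf N_b-\mathbf I=\mathbf V_b^{\mathrm H}(\boldsymbol\Delta_b-\boldsymbol\Delta_{b-1})\mathbf V_b+O(s_b^2),\qquad\mathbf Y_b=\mathbf V_b^{\mathrm H}\bar{\mathbf A}\mathbf V_b+O(s_b+\eta_b).$$

Multiplying these expressions and taking the trace proves (13). For irregular $b$, the left side of (13) is nonnegative. By Lemma 2, the first two terms on the right total at most $i(4+2\sigma_{b-1}+2\sigma_b)\lesssim i\omega_b$.

*Summation by parts.* The middle term of (13) is of first order, but its sum is small because the subspace moves slowly. By (6), every unit vector in the range of $\mathbf V_b$ lies within distance $2\mu$ of the range of $\mathbf V_{b+1}$. The two ranges have equal dimension, so $\|\boldsymbol\Pi_b-\boldsymbol\Pi_{b+1}\|\le2\mu$. Thus $\boldsymbol\Gamma_b-\boldsymbol\Gamma_{b+1}$ has norm at most $4\mu$ and rank at most $2i$. Using $\|\boldsymbol\Delta_b\|\le1+2\sigma_b$ and $\mu\le1$,

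$$\begin{aligned}\sum_{b=2}^K\mathrm{Tr}\big((\boldsymbol\Delta_b-\boldsymbol\Delta_{b-1})\boldsymbol\Gamma_b\big)&=\mathrm{Tr}(\boldsymbol\Delta_K\boldsymbol\Gamma_K-\boldsymbol\Delta_1\boldsymbol\Gamma_2)+\sum_{b=2}^{K-1}\mathrm{Tr}\big(\boldsymbol\Delta_b(\boldsymbol\Gamma_b-\boldsymbol\Gamma_{b+1})\big)\\&\lesssim i(1+\mu K+K\nu_D).\end{aligned}\tag{14}$$

*Conclusion.* Lemma 1, applied to $\mathbf G_2,\dots,\mathbf G_K$ with $Q\le4iK$, gives

$$E\sum_{b=2}^K\mathrm{Tr}\,\mathbf Y_b\ge\sum_{b=2}^K\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf G_b\mathbf U)-5i\sqrt{\ell K}.$$

Combining this with (12)–(14) and $J_1(\mathbf H_1)\le i$, we obtain

$$E\sum_{b=1}^K\big(i-J_b(\mathbf H_b)\big)\ge K(i-\bar J^*)-O\big(i(\sqrt{\ell K}+K\nu)\big),$$

which is (8). □

### 4.4. A consequence for on-line PCA

In on-line PCA, a learner chooses a real rank-$p$ orthogonal projector $\mathbf P_b$ and then receives $\mathrm{Tr}(\mathbf G_b\mathbf P_b)$, where $\mathbf G_b$ is real symmetric and $\mathbf 0\preceq\mathbf G_b\preceq\mathbf I$. Its regret is the total reward of the best fixed projector minus its own. With $O(mp)$ memory, Buzaglo et al. (2026, Theorems 1 and 3) obtain expected regret $O\big(p\sqrt{K(1+\log(m/p))(1+\log K)}\big)$. They leave open the removal of the extra logarithm, and Lemma 1 achieves it.

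**Corollary 1.** *For reward matrices fixed in advance, there is an algorithm with $O(mp)$ memory and $2p$ real matrix–vector products per round whose expected regret is at most $2p\sqrt{K(2+\log(m/p))}$.*

**Proof.** Apply Lemma 1 with $i=p$, $Q\le pK$ and $\mu^2=(2+\log(m/p))/K$. It remains to make the output real. The matrix $\boldsymbol\Sigma_b=\operatorname{Re}(\mathbf V_b\mathbf V_b^{\mathrm H})$ has rank at most $2p$, trace $p$ and eigenvalues in $[0,1]$. Moreover, $\mathrm{Tr}(\mathbf G_b\boldsymbol\Sigma_b)=\mathrm{Tr}(\mathbf V_b^{\mathrm H}\mathbf G_b\mathbf V_b)$.

Following Warmuth and Kuzmin (2008), we play a random projector with mean $\boldsymbol\Sigma_b$. Obtain the eigenpairs from the singular value decomposition of $[\operatorname{Re}\mathbf V_b\ \operatorname{Im}\mathbf V_b]$, and partition $[0,p)$ into half-open intervals whose lengths are the eigenvalues. Draw $\theta$ uniformly in $[0,1)$ and select the $p$ eigenvectors whose intervals contain $\theta,\theta+1,\dots,\theta+p-1$. Each is selected with probability equal to its eigenvalue. □

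For $p=1$ this is the optimal order even with unlimited memory, since diagonal rewards include prediction with expert advice (Cesa-Bianchi & Lugosi, 2006).

## 5. Tracking and convergence analysis

### 5.1. Arbitrary sequences

We now compare the algorithm with the MAXVAR solution of each individual window. Consider $N=2^nT_0$ samples. For $r=0,\dots,n$, divide them into windows of length $T=2^rT_0$ and run Algorithm 1 on consecutive epochs, truncating the epoch if there are fewer than $K$ windows. For a fixed $i\le p$, the mean excess cost per component is

$$e_r=\frac{T}{iN}\,E\sum_b\left(J_b(\mathbf H_b^{[i]})-J_b^*\right)\in[0,1].\tag{15}$$

**Theorem 3.** *Let $\delta>0$, and fix any sequence with $\frac1{Nm}\sum_t\|\mathbf x(t)\|^2\le P$. Put $B=m\log(1+P/\delta)$. For $0<\varepsilon\le1/2$, let $K$ be the smallest power of two with $K\ge\ell/\varepsilon^2$. Then $e_r\le(C+1)\varepsilon$ for all but*

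$$O\left(\frac{1+B}\varepsilon\log\frac\ell\varepsilon\right)\tag{16}$$

*values of $r$. The same holds for random inputs that are independent of the algorithm's draws and satisfy $E\|\mathbf x(t)\|^2\le mP$ for all $t$, with the expectation in (15) taken also over the inputs.*

**Proof.** Let $F_r$ and $\Psi_r$ be the averages of $J_b^*/i$ and of $\log\det\mathbf D_b+\log\det\mathbf R_b$ over the windows of length $2^rT_0$. Define $\Phi_r=F_r+2C\Psi_r$, and write $K=2^a$. For $r\le n-a$, the epochs at level $r$ are the windows at level $r+a$. Averaging (8) over them and using (7),

$$e_r\le C\varepsilon+\Phi_{r+a}-\Phi_r.\tag{17}$$

The sequence $\Phi_r$ is nondecreasing. To see this, take a window at level $r+1$ and apply Theorem 2 to an artificial epoch that alternates its two halves many times. The indices $\nu_D$ and $\nu_R$ do not depend on the number of repetitions. Bound the left side of (8) below by means of (2), and let that number tend to infinity. Averaging over windows gives $F_r\le F_{r+1}+2C(\Psi_{r+1}-\Psi_r)$, as required.

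Next, $0\le F_r\le1$ and $\Psi_0\ge2m\log\delta$. The arithmetic–geometric mean inequality gives $\Psi_n\le2m\log(\delta+P)$. Hence

$$\sum_{0\le r\le n-a}(\Phi_{r+a}-\Phi_r)\le a(\Phi_n-\Phi_0)\le a(1+4CB).$$

The summands are nonnegative, so at most $a(1+4CB)/\varepsilon$ of them exceed $\varepsilon$. There are at most $a$ levels with $r>n-a$, and $a\lesssim\log(\ell/\varepsilon)$. Together with (17), this proves (16).

For random inputs, repeat the argument with $E[\Phi_r]$ and bound $E[\Psi_n]$ by Jensen's inequality. □

The exceptional window lengths may depend on the data and on $N$, but the bound (16) does not depend on $N$. In particular, the theorem covers every wide sense stationary input, ergodic or not.

### 5.2. Stationary inputs

For ergodic inputs we recover convergence to the population solution, in a time-averaged sense.

**Corollary 2.** *Let $\delta>0$, and let the input be strictly stationary and ergodic, with finite power and independent of the algorithm's draws. Define $J_\infty$ and $J_\infty^*$ from $\mathbf R_\infty=\delta\mathbf I+E[\mathbf x\mathbf x^{\mathrm H}]$. Then*

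$$\limsup_{T\to\infty}E\left[\frac1K\sum_{b=1}^KJ_\infty(\mathbf H_b^{[i]})\right]-J_\infty^*\le Ci\sqrt{\ell/K}.$$

**Proof.** By the ergodic theorem, $\mathbf R_1,\dots,\mathbf R_K$ tend to $\mathbf R_\infty$ in probability. Therefore $\nu\to0$ and $\bar J^*\to J^*_\infty$ in probability. The set of $i$-dimensional subspaces is compact, so $\sup_{\mathbf H}|J_b(\mathbf H)-J_\infty(\mathbf H)|\to0$ in probability as well. All costs lie in $[0,i]$, so we may replace $\nu$ by $\min\{1,\nu\}$ in (8). The result follows by bounded convergence. □

When $\beta^{(i)}>\beta^{(i+1)}$, inequality (3) turns this into a bound on the mean squared angles to the first $i$ MAXVAR solutions.

## 6. Lower bounds

In this section $M=2$ and $p=i=1$. A *causal rule* chooses the vector for each window from the earlier samples. It may be randomized, may depend on the window length, and may use unlimited memory.

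Any matrix $\mathbf R\succeq\delta\mathbf I$ equals $\mathbf R_{\mathcal I}$ for some window of any given length $T\ge m$. It suffices to take the columns of $\sqrt T(\mathbf R-\delta\mathbf I)^{1/2}$, followed by zero samples. We therefore only need to specify covariances.

### 6.1. The two terms of Theorem 2

Take $\delta=0$ and $m_1=m_2=d$. Let the within-set covariances be $\mathbf I$, and let the cross-correlation matrix of each window be diagonal with independent, equiprobable entries $\pm1/2$. Then $\nu=0$, and every causal rule has expected cost $1/2$ on every window. By the central limit theorem, $\sqrt K\,E[1/2-\bar J^*]$ tends to $\frac14E\max_{l\le d}|g_l|$, where the $g_l$ are independent standard normal variables. This limit has order $\sqrt\ell$, so the first error term in (8) is necessary.

For the second term, take $\delta=0$, $m_1=m_2=1$, $K$ even and $0<\alpha\le\gamma\le1/2$. Let the windows alternate between

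$$(1+\alpha)\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix}\quad\text{and}\quad(1-\alpha)\mathbf I.$$

The mean of the $J_b^*$ is $1/2-\gamma/4$, whereas $\bar J^*=1/2-\gamma(1+\alpha)/4$. Also,

$$\nu_D=-\log(1-\alpha^2)\le\tfrac43\alpha^2,\qquad\nu_R\le\nu_D-\tfrac12\log(1-\gamma^2)\le2\gamma^2,$$

so $\nu\le3\alpha\gamma$. Thus every choice of vectors, causal or not, has average cost at least $\bar J^*+\nu/12$.

### 6.2. The number of exceptional window lengths

**Theorem 4.** *Let $m_1=m_2=d$, $T_0\ge m$ and $\delta>0$. For integers $w\ge1$ and $u\ge0$, let $P=(2^w-1)\delta$, $\varepsilon=2^{-u-6}$ and $n\ge u+2^umw$. For every causal rule there is a sequence of length $2^nT_0$ and average power $P$ such that $e_r\ge\varepsilon$ for at least $2^{-13}B/\varepsilon$ values of $r$, where $B=m\log(1+P/\delta)$.*

**Proof.** Pair the $l$-th coordinates of the two data sets. Different pairs will be uncorrelated. A pair is in state $(a,c)$ if its block of $\mathbf R$ has eigenvalue $a$ along $(1,1)$ and eigenvalue $c$ along $(1,-1)$. Its block of $\mathbf D$ is then $\frac{a+c}2\mathbf I$, and its generalized eigenvalues are $a/(a+c)$ and $c/(a+c)$. Call a window *balanced* if $a=c$ for every pair, that is, if $\mathbf R=\mathbf D$.

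We define the states recursively by halving windows. For the whole sequence, every pair is in state $(2^w\delta,2^w\delta)$, which gives power $P$. A *passive* split copies all the states to both halves. An *active* split changes one pair, as follows.

- In a balanced window, take the first pair whose state $(c,c)$ has $c\ge2\delta$. Give the halves the states $(3c/2,c/2)$ and $(c/2,3c/2)$, in an order decided by a fresh fair coin.
- In an unbalanced window, exactly one pair has state $(a,c)$ or $(c,a)$ with $a>c$. Give the first half the state $(c,c)$, and the second half $(2a-c,c)$ or $(c,2a-c)$, respectively.

Every split preserves the mean covariance. The shortest windows are filled with samples as described above.

Consider $mw=2dw$ consecutive levels of active splits, starting from the initial state. Along a branch, two balanced windows are never split in succession. Hence at most $dw$ such splits occur. Each of them halves the smaller entry of one pair, and no other split changes that entry. The required pair therefore always exists, and all entries stay at least $\delta$.

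The fraction of balanced windows after $s$ active levels satisfies $\pi_0=1$ and $\pi_{s+1}=(1-\pi_s)/2$. Thus $\pi_s\ge1/4$ for every $s\ne1$.

Now consider the first half of an actively split balanced window. Its coin is independent of the parent's state and of all earlier samples. Its matrix $\mathbf D$ does not depend on the coin, and its matrix $\mathbf R$ has conditional mean $\mathbf D$. Every causal rule therefore has expected cost $1/2$ on it, while the optimal cost is $1/4$. Excess costs are nonnegative on all other windows. Consequently, the expected mean excess cost is at least $\frac14\cdot\frac12\cdot\frac14=\frac1{32}$ at $mw-1$ of the active levels.

Finally, make the first $u$ levels passive, producing $2^u$ segments. Assign to each segment its own range of $mw$ consecutive active levels, with disjoint ranges, and make all other splits passive. For each of $2^u(mw-1)$ distinct levels $r$ we then have $e_r\ge2^{-u}\xi_r$, where $\xi_r\in[0,1]$ is the mean excess cost on the active segment. Its expectation over the coins is at least $1/32$, so $\xi_r\ge1/64$ with probability at least $1/64$.

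For some outcome of the coins, the number of levels with $e_r\ge\varepsilon$ is therefore at least

$$\frac{2^u(mw-1)}{64}\ge\frac{mw}{2^{13}\varepsilon}\ge\frac B{2^{13}\varepsilon}.\qquad\square$$

## 7. Comparison with other techniques

### 7.1. CCA–RLS

Algorithm 1 has the same order of storage as CCA–RLS and uses the same reference signal. Some change to that algorithm is necessary, because with its published initialization $\hat\beta(0)=0$ it can fail even on bounded i.i.d. data.

Let $m_1=m_2=1$, and let $\mathbf x(t)$ equal $\pm(1,1)^{\mathrm T}$ with probability $2/3$ and $\pm(1,-1)^{\mathrm T}$ with probability $1/3$. The main solution is parallel to $(1,1)^{\mathrm T}$. Both data sets have the same RLS energy $\phi(t)>1$. In terms of $\mathbf w=\hat\beta\hat{\mathbf h}$, the CCA–RLS update is

$$\mathbf w(t)=\left(1-\frac1{\phi(t)}\right)\mathbf w(t-1)+\frac{\mathbf x(t)\mathbf x^{\mathrm T}(t)\hat{\mathbf h}(t-1)}{2\phi(t)},\qquad\mathbf w(0)=\mathbf 0.$$

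Suppose that $\hat{\mathbf h}(0)$ is not parallel to $(1,1)^{\mathrm T}$. With probability $1/3$, the first sample makes $\mathbf w(1)$ a nonzero multiple of $(1,-1)^{\mathrm T}$. Every later update preserves this direction, for any forgetting factor.

### 7.2. Other guarantees

Table 1 summarizes the closest results. The i.i.d. methods exploit their statistical model, and we do not claim to improve their rates within it.

**Table 1.** Data models of several adaptive methods.

| Method | Problem | Data | Guarantee |
|---|---|---|---|
| Vía et al. (2007) | CCA, several sets | Stationary | Averaged dynamics |
| Monnez (2008) | CCA, several sets | i.i.d. | Almost sure convergence |
| Bhatia et al. (2018); Gao et al. (2019) | Main CCA solution | i.i.d., with a gap | Finite-sample rates |
| Bienstock, Jeong, Shukla, and Yun (2022) | PCA | Slow drift, with a gap | Tracking rates |
| Buzaglo et al. (2026) | PCA | Arbitrary, bounded | Regret $O(\sqrt{K\log m\log K})$ for $p=1$ |
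| Corollary 1 | PCA | Arbitrary, bounded | Regret $O(\sqrt{K\log m})$ for $p=1$ |
| Algorithm 1 ($\delta>0$) | CCA, several sets | Arbitrary | Bounds (8) and (16) |

For bounded losses that are averages over samples, Qiao and Valiant (2021) obtain an excess risk $O((\log\log S+\log\log N)/\log N)$ on a randomly chosen window, where $S$ is the number of models. The cost (1) is not such an average. Theorem 4 shows that for CCA the number of bad window lengths can grow linearly with the dimension and with the logarithm of the dynamic range.

## 8. Conclusions

We have shown that the equivalence between coupled LS regressions and MAXVAR persists, with an explicit error, when the regressions are performed causally in one pass over a sequence fixed in advance. The error consists of a learning term and a log-determinant term, and both are necessary. With a positive ridge, this yields tracking of the local MAXVAR solution for all but a bounded number of dyadic window lengths.

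The guarantees hold in expectation and on average over time, and the canonical vectors are complex even for real data. Theorem 3 is informative only when the number of available dyadic lengths exceeds (16), which requires very long sequences. Theorem 4 shows that, for two data sets of equal dimension and one component, this count cannot be reduced by more than a logarithmic factor. Natural continuations are a sample-by-sample version with exponential forgetting and the sharp dependence on the number of data sets.

## Appendix. Proof of Lemma 1

We use Carleman's formula (Levin, 1996, Lecture 24) in the following form. If $f$ is a polynomial with $f(0)=1$, then

$$\begin{aligned}&\frac1{\pi\mu}\int_{-\pi/2}^{\pi/2}\log|f(\mu e^{\mathrm j\varphi})|\cos\varphi\,d\varphi+\frac1{2\pi}\int_0^\mu\left(\frac1{y^2}-\frac1{\mu^2}\right)\log|f(\mathrm jy)f(-\mathrm jy)|\,dy\\&\qquad=\frac12\operatorname{Re}f'(0)+\sum_z\left(\frac1{|z|^2}-\frac1{\mu^2}\right)\operatorname{Re}z.\end{aligned}\tag{A.1}$$

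The sum runs over the zeros with $|z|<\mu$ and $\operatorname{Re}z>0$, so it is nonnegative. Zeros on the boundary are allowed, by continuity in their positions.

Let $\mathbf F(\zeta)=(\mathbf I+\zeta\mathbf G_K)\cdots(\mathbf I+\zeta\mathbf G_1)$ and $f(\zeta)=\det(\mathbf U^{\mathrm H}\mathbf F(\zeta)\mathbf U)$. Then $f(0)=1$ and

$$f'(0)=g:=\sum_b\mathrm{Tr}(\mathbf U^{\mathrm H}\mathbf G_b\mathbf U).$$

Write $\chi(\mathbf F)$ for the product of the $i$ largest singular values of $\mathbf F$. This is the norm of the $i$-th compound matrix. Hence $\chi$ is submultiplicative and $|f(\zeta)|\le\chi(\mathbf F(\zeta))$.

For real $y$, the singular values of $\mathbf I+\mathrm jy\mathbf G_b$ are $\sqrt{1+y^2\lambda^2}$, where $\lambda$ runs over the eigenvalues of $\mathbf G_b$. Therefore $\log|f(\mathrm jy)f(-\mathrm jy)|\le y^2Q$, and (A.1) gives

$$\frac2{\pi\mu}\int_{-\pi/2}^{\pi/2}\log|f(\mu e^{\mathrm j\varphi})|\cos\varphi\,d\varphi\ge g-\frac2{3\pi}\mu Q.\tag{A.2}$$

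Now fix $\zeta=\mu e^{\mathrm j\varphi}$, and let $\mathbf O$ contain $i$ leading right singular vectors of $\mathbf F=\mathbf F(\zeta)$. Then

$$\det(\mathbf V_1^{\mathrm H}\mathbf F^{\mathrm H}\mathbf F\mathbf V_1)=\frac{\det(\mathbf Z^{\mathrm H}\mathbf F^{\mathrm H}\mathbf F\mathbf Z)}{\det(\mathbf Z^{\mathrm H}\mathbf Z)}\ge\chi(\mathbf F)^2\frac{|\det(\mathbf O^{\mathrm H}\mathbf Z)|^2}{\det(\mathbf Z^{\mathrm H}\mathbf Z)}.$$

By Jensen's inequality, $E\log\det(\mathbf Z^{\mathrm H}\mathbf Z)\le i\log m$. The variable $|\det(\mathbf O^{\mathrm H}\mathbf Z)|^2$ is a product of independent unit-scale gamma variables with shapes $l=1,\dots,i$. Their expected logarithms are at least $\log l-1$, which sum to at least $i\log i-2i$. With $\ell_i=2+\log(m/i)$, it follows that

$$E_{\mathbf Z}\log\det(\mathbf V_1^{\mathrm H}\mathbf F^{\mathrm H}\mathbf F\mathbf V_1)\ge2\log|f(\zeta)|-i\ell_i.\tag{A.3}$$

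On the other hand, the determinants of the triangular Gram–Schmidt factors multiply along (6). Using $\log\det(\mathbf I+\mathbf X)\le\mathrm{Tr}\,\mathbf X$,

$$\begin{aligned}\log\det(\mathbf V_1^{\mathrm H}\mathbf F^{\mathrm H}\mathbf F\mathbf V_1)&=\sum_b\log\det\left(\mathbf I+\mathbf V_b^{\mathrm H}(2\mu\cos\varphi\,\mathbf G_b+\mu^2\mathbf G_b^2)\mathbf V_b\right)\\&\le2\mu\cos\varphi\sum_b\mathrm{Tr}(\mathbf V_b^{\mathrm H}\mathbf G_b\mathbf V_b)+\mu^2Q.\end{aligned}\tag{A.4}$$

Combine (A.3) with the expectation of (A.4) over $\mathbf Z$, multiply by $\cos\varphi/(\pi\mu)$, and integrate over $\varphi$. The sum of traces receives the weight $\frac2\pi\cos^2\varphi$, which is exactly the density in (5). By (A.2),

$$E\sum_b\mathrm{Tr}(\mathbf V_b^{\mathrm H}\mathbf G_b\mathbf V_b)\ge g-\frac2\pi\,\frac{i\ell_i}\mu-\frac8{3\pi}\,\mu Q.$$

Both numerical coefficients are less than one, and the lemma follows. □
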